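# Confidence Sequences of Width $n^{-3/2}$ for Degenerate U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a confidence sequence for the mean of a degree-two kernel can be when the kernel is known to be degenerate. Existing constructions have width at least of order $1/n$, and $\log\log n/n$ has been described as the optimal rate. For conditionally positive definite kernels, we show that the minimax rate is $n^{-3/2}$, with no iterated logarithm. Degeneracy makes every difference of two kernel sections a control variate, and projecting these differences out sequentially gives an unbiased estimator with a closed-form, finite-sample confidence sequence. Under a second moment condition its error is $o(n^{-3/2})$ almost surely. For bounded kernels with rapidly decaying eigenvalues the rate approaches $n^{-2}$. We also treat local degeneracy, where the first projection is only known to have standard deviation at most $\sigma_0$. The optimal width then passes through three regimes, $n^{-3/2}$, $(\sigma_0/n)^{2/3}$ and $\sigma_0\sqrt{\log\log n/n}$, and only the last pays for continuous monitoring. Matching lower bounds are proved for all three.

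## 1 Introduction

A U-statistic $U_n$ estimates the mean $\theta$ of a symmetric kernel $h$ by averaging over all pairs of observations [9]. Its error is of order $n^{-1/2}$ when the first Hoeffding projection is nonzero, and of order $1/n$ when that projection vanishes. The second, degenerate, case is familiar from the null hypotheses of kernel tests [8]. It also arises with $\theta$ unknown: for example, when sampling uniformly from an unknown finite population, from an unknown orbit of an isometry group, or from the equilibrium measure of an unknown set.

A confidence sequence (CS) covers its target at all sample sizes simultaneously [10, 22]. Cai, Hu and Li [2] constructed asymptotic CSs for degenerate U-statistics of width $\log\log n/n$, using their SAGE boundary for Gaussian chaos. Liu et al. [13] calibrated a boundary of order $\log n/n$ by the bootstrap. Li, Cai and Hu [12] reweighted the pairs and obtained spectrum-free intervals of width $\sqrt{\log n\,\log\log\log n}/n$. Finite-sample bounds based on reverse martingales appear in [14]. None of these widths is below order $1/n$.

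The rate in [2] is called optimal because it matches the law of the iterated logarithm for $U_n$ [5, 7]. That law, however, only constrains intervals centered at $U_n$. Algorithm 2 of [2] is told that the kernel is degenerate and returns a CS for an unknown $\theta$, but it uses this information only to choose a boundary. Degeneracy is an infinite family of moment restrictions: $h(x,X)-h(x',X)$ has mean zero for almost all $x,x'$. This suggests the question studied here. *How narrow can a CS for $\theta$ be if exact or approximate degeneracy is used in the estimator as well?*

Our tools have precedents. U-statistics with external side information or unlabeled data are studied in [11, 24], and kernel control variates for a known sampling density in [17]. Our correction is a Nyström approximation [23]. Removing a low-rank part before averaging is the idea behind the trace estimator Hutch++ [15], and we use a one-step projection identity familiar from randomly pivoted Cholesky [3]. The forward martingale structure of weighted degenerate sums is exploited in [12]. The lower bounds adapt the birthday problem, Paninski's perturbation [18] and an argument in the style of Farrell [6]. To our knowledge, the rates below have not been obtained before, even at a fixed sample size.

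This paper answers the question for conditionally positive definite kernels. Under exact degeneracy, Theorem 1 gives a finite-sample CS of width $n^{-3/2}$ that needs no cold start, eigenvalue estimate or resampling. Theorem 2 shows that, for bounded kernels, the estimator clips the spectrum at level $1/n$, which gives faster rates for smooth kernels. Theorem 3 allows a small first projection and exhibits an intermediate regime with exponent $2/3$. Theorem 4 gives the matching lower bounds.

Section 2 introduces the setting and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

**Hoeffding decomposition.** Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and put
$$\theta=\mathbb Eh(X_1,X_2),\qquad h_1(x)=\mathbb Eh(x,X_2)-\theta,\qquad \sigma^2=\mathbb Eh_1^2(X_1).$$
Define also
$$\Delta(x,y)=\tfrac12\{h(x,x)+h(y,y)\}-h(x,y),\qquad \tau^2=\mathbb E\Delta^2(X_1,X_2).$$
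The following assumption is in force throughout.

**Assumption 1.** There are measurable maps $\phi$, into a separable real Hilbert space $\mathcal H$, and $\psi$, into $\mathbb R$, such that
$$h(x,y)=\langle\phi(x),\phi(y)\rangle+\psi(x)+\psi(y).$$
Moreover, $\mathbb Eh^2(X_1,X_2)<\infty$ and $\tau<\infty$.

The representation holds for every continuous conditionally positive definite kernel on a separable metric space [20]. The moment conditions follow from those of [2, Theorem 4]. Our procedures evaluate only $h$, never $\phi$.

Since $\Delta(x,y)=\|\phi(x)-\phi(y)\|^2/2$, we have $\mathbb E\|\phi(X_1)\|^4<\infty$. With $\xi(x)=\phi(x)-\mathbb E\phi(X_1)$, Hoeffding's decomposition reads
$$h(x,y)=\theta+h_1(x)+h_1(y)+\langle\xi(x),\xi(y)\rangle. \tag{1}$$
Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Sigma=\mathbb E\,\xi(X_1)\otimes\xi(X_1)$. The nonzero ones are those of the canonical kernel. Write $\Lambda_q=\sum_\ell\lambda_\ell^q$, and note that $\Lambda_1=\mathbb E\Delta\le\tau$.

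**Confidence sequences.** Intervals $\mathcal C_n$ computed from $X_1,\dots,X_n$ form a $(1-\alpha)$-CS over a class $\mathcal P$ if $\mathbb P(\forall n:\theta\in\mathcal C_n)\ge1-\alpha$ for every $P\in\mathcal P$. Our main class is
$$\mathcal P_h(\sigma_0,\tau_0)=\{P:\ \sigma\le\sigma_0,\ \tau\le\tau_0\},\qquad \sigma_0\ge0,\ \tau_0>0 .$$
Exact degeneracy corresponds to $\sigma_0=0$. The letters $c,C$ denote positive universal constants.

**Deflated kernels.** From the first $k$ pairs of observations, form the vector $g(x)\in\mathbb R^k$ and the $k\times k$ matrix $G$ with entries
$$g_a(x)=\frac{h(X_{2a-1},x)-h(X_{2a},x)}{\sqrt2},\qquad G_{aa'}=\frac{g_a(X_{2a'-1})-g_a(X_{2a'})}{\sqrt2}.$$
For a ridge parameter $\rho\ge0$, let
$$h_{k,\rho}(x,y)=h(x,y)-g(x)^\top(G+\rho I)^{+}g(y),\qquad h_{0,\rho}=h,$$
where $+$ denotes the Moore–Penrose inverse. If $\sigma=0$, each $g_a$ has $P$-mean zero, so $h_{k,\rho}$ is again degenerate with mean $\theta$. Given ridge parameters $(\rho_i)$, put $k_i=\lfloor(i-1)/2\rfloor$ and define
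$$\widehat\theta_n=\frac{6}{n^3-n}\sum_{1\le i<j\le n} i\;h_{k_i,\rho_i}(X_i,X_j),\qquad n\ge2. \tag{2}$$
The weights sum to one, and the kernel applied to $(X_i,X_j)$ depends only on observations before $X_i$.

## 3 Main results

**Degenerate case.** We begin with $\sigma=0$, where no tuning is required.

**Theorem 1.** *Suppose that $\sigma=0$, and take $\rho_i=0$. Then $\widehat\theta_n$ is unbiased, and $n^{3/2}(\widehat\theta_n-\theta)\to0$ almost surely. For every $\alpha\in(0,1)$,*
$$\mathbb P\left(\forall n\ge2:\ |\widehat\theta_n-\theta|\le 6\tau\sqrt{\frac2\alpha}\;\frac{\sqrt n}{n^2-1}\right)\ge1-\alpha. \tag{3}$$

Any known bound $\tau_0\ge\tau$ makes (3) a finite-sample CS. Without such a bound, the almost sure statement still shows that, for every fixed $\varepsilon>0$,
$$\lim_{m\to\infty}\mathbb P\big(\forall n\ge m:\ \theta\in[\widehat\theta_n\pm\varepsilon n^{-3/2}]\big)=1 .$$
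This is the asymptotic time-uniform coverage sought in [2, 12], with polynomially narrower intervals and no nuisance parameter.

For bounded kernels the gain can be read off the spectrum. Recall that $\operatorname{Var}(U_n)=2\sum_\ell\lambda_\ell^2/\{n(n-1)\}$ under degeneracy.

**Theorem 2.** *Suppose that $\sigma=0$ and $\Delta(X_1,X_2)\le\kappa$ almost surely, and take $\rho_i=0$. Then*
$$\operatorname{Var}(\widehat\theta_n)\le\frac{C}{n^2}\sum_{\ell\ge1}\min\Big\{\lambda_\ell,\frac\kappa n\Big\}^2. \tag{4}$$
*If $\Lambda_q<\infty$ for some $q\in(0,1]$, then $n^{2-q/2}(\widehat\theta_n-\theta)\to0$ almost surely, and*
$$\mathbb P\left(\forall n\ge2:\ |\widehat\theta_n-\theta|\le6\left\{\frac{(2\kappa)^{2-q}\Lambda_q}{q(1+q)\alpha}\right\}^{1/2}\frac{n^{q/2}}{n^2-1}\right)\ge1-\alpha. \tag{5}$$

Bound (4) indicates why no iterated logarithm appears. On the scale $n^{-3/2}$, an eigenvalue $\lambda$ matters only at sample sizes of order $\kappa/\lambda$. The eigenvalues are summable, so no single distribution can be difficult at all time scales.

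**Locally degenerate case.** Now suppose only that $P\in\mathcal P_h(\sigma_0,\tau_0)$. Deflation then creates a bias, which we control with a growing ridge. Put
$$n_*=\tau_0^2/\sigma_0^2\in(0,\infty],\qquad \rho_i=\tau_0\max\{1,\ i^{5/3}(\sigma_0/\tau_0)^{4/3}\}.$$
Let $\widetilde\theta_n$ be the estimator (2) for $n\le n_*$, and let $\widetilde\theta_n=U_n$ for $n>n_*$. To improve the dependence on $\alpha$, we use the standard median device [16]. Deal the observations in turn to $K=\lceil8\log(1/\alpha)\rceil$ substreams, and let $T_n$ be a median of the $K$ resulting copies of $\widetilde\theta_{\lfloor n/K\rfloor}$.

**Theorem 3.** *Define*
$$w(n)=\frac{\tau_0}{n^{3/2}}+\Big(\frac{\sigma_0^2\tau_0}{n^2}\Big)^{1/3}+\sigma_0\sqrt{\frac{\log\log(e^e+n/n_*)}{n}} .$$
*There is a universal constant $C$ such that, for every $\alpha\in(0,1)$, the intervals $[T_n\pm Cw(\lfloor n/K\rfloor)]$, $n\ge2K$, form a $(1-\alpha)$-CS over $\mathcal P_h(\sigma_0,\tau_0)$.*

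With $\tau_0=1$ and $\sigma_0\le1$, the three terms of $w(n)$ dominate in turn on the ranges
$$n\le\sigma_0^{-4/5},\qquad \sigma_0^{-4/5}\le n\le\sigma_0^{-2},\qquad n\ge\sigma_0^{-2}.$$
The worst-case standard deviation of $U_n$ is of order $\sigma_0/\sqrt n+\tau_0/n$. The improvement therefore persists whenever $1\ll n\ll n_*$, and does not depend on degeneracy being exact.

**Lower bounds.** Let $\mathcal L_n(\mathcal P)$ be the infimum of the worst-case expected length over all intervals that are computed from $X_1,\dots,X_n$ and have coverage $1-\alpha$ on $\mathcal P$ at this single sample size. On $\mathbb Z\setminus\{0\}$, define the weighted collision kernel
$$h^\circ(x,y)=\mathbf 1\{x=y\}\,\omega(x),\qquad \omega(x)=1\ \ (x>0),\qquad\omega(x)=1/|x|\ \ (x<0).$$
It is positive definite and has $\Delta\le1$.

**Theorem 4.** *Let $0<\alpha\le1/4$ and $n\ge10$.*

*(a) If $h=\tau_0h^\circ$ and $0\le\sigma_0\le\tau_0$, then*
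$$\mathcal L_n\{\mathcal P_h(\sigma_0,\tau_0)\}\ge c\left\{\frac{\tau_0}{n^{3/2}}+\Big(\frac{\sigma_0^2\tau_0}{n^2}\Big)^{1/3}+\frac{\sigma_0}{\sqrt n}\right\}.$$

*(b) In the setting of (a), every $(1-\alpha)$-CS with deterministic radii $r_n$ satisfies*
$$\limsup_{n\to\infty} r_n\sqrt{n/\log\log n}\ge\sigma_0/64 .$$

*(c) Let $h=h^\circ$, $q\in(0,1]$ and $10n^{-q}\le\bar\Lambda\le n^{1-q}$. Then*
$$\mathcal L_n(\{P:\sigma=0,\ \Lambda_q\le\bar\Lambda\})\ge c\,\bar\Lambda^{1/2}n^{-2+q/2}.$$

*(d) If $h(x,y)=xy$ on $\mathbb R$ and $\alpha\ge e^{-n}$, then*
$$\mathcal L_n\{\mathcal P_h(0,\tau_0)\}\ge\tau_0\{\log(1/\alpha)/(2n)\}^{3/2}.$$

For fixed $\alpha$, parts (a) and (c) show that the radii in Theorems 1 and 2, and in Theorem 3 up to time $n_*$, have the minimax order even among fixed-sample intervals. Continuous monitoring thus costs only a constant factor there. By (b), the iterated logarithm cannot be removed as $n\to\infty$ when $\sigma_0>0$. By (d), when $\sigma_0=0$ the radius in Theorem 3 has the optimal order $\tau_0\{\log(1/\alpha)/n\}^{3/2}$ jointly in $\tau_0$, $\alpha$ and $n\ge 2K$.

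**Implementation.** The function $\sum_{i<n}i\,h_{k_i,\rho_i}(X_i,\cdot)$ is a linear combination of kernel sections, so it suffices to store its coefficients.

> **Algorithm 1 (Degenerate CS).** Input: data stream, kernel $h$, level $\alpha$, bound $\tau_0$. Set $T=0$ and $\pi_1=1$. For $n=2,3,\dots$:
>
> 1. Update $T\leftarrow T+\sum_{i<n}\pi_i\,h(X_i,X_n)$.
> 2. Output $6T/(n^3-n)\pm6\tau_0\sqrt{2n/\alpha}/(n^2-1)$.
> 3. Using the first $k_n$ pairs, compute $z=G^+g(X_n)$.
> 4. Set $\pi_n=n$. For $a\le k_n$, subtract $nz_a/\sqrt2$ from $\pi_{2a-1}$ and add it to $\pi_{2a}$.

With an updated Cholesky factor, step $n$ takes $O(n)$ kernel evaluations and $O(n^2)$ arithmetic operations. For numerical stability one may use the constant ridge $\rho_i=\tau_0$. By Lemma 2 below, this enlarges the radius by a factor of at most $\sqrt2$.

## 4 Examples

**Population size.** Let $h(x,y)=\mathbf 1\{x=y\}$ on a countable set, and let $P$ be uniform on an unknown subset of size $N$. The kernel is degenerate, $\theta=1/N$, and $\Delta\le1$. If the $N$ probabilities are only known to lie within $\sigma_0$ of $1/N$, then $\sigma\le\sigma_0$, and Theorem 3 applies to the collision probability.

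**Gini mean difference.** On $\mathbb R^d$, the kernel $h(x,y)=-\|x-y\|$ satisfies Assumption 1 whenever $\mathbb E\|X_1\|^2<\infty$, with $\Delta(x,y)=\|x-y\|$. It is degenerate if $P$ is invariant under a group of isometries acting transitively on its support. Neither the group nor the support needs to be known. A bound on the diameter of the support can serve as $\tau_0$.

**Gaussian kernel energy.** Let $h(x,y)=\exp(-\|x-y\|^2/2)$, and let $P$ have compact support in $\mathbb R^d$. Degeneracy says that the potential of $P$ is constant on its support. Then $P$ is the equilibrium measure of that set, and $1/\theta$ is its capacity [19]. The eigenvalues decay faster than any power [1], so Theorem 2 gives $\widehat\theta_n-\theta=o(n^{-2+\varepsilon})$ almost surely for every $\varepsilon>0$.

**Maximum mean discrepancy.** The paired MMD kernel of [2] is bounded and positive definite, so Theorem 1 applies under the null hypothesis. This does not give a more powerful two-sample test. Under the null, $\theta=0$ is already known, and the alternatives are typically nondegenerate. More generally, Theorem 4(a) with $\sigma_0=\tau_0n^{-1/2}$ shows that the minimax length returns to order $1/n$ once laws that far from degeneracy must be covered.

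## 5 Concluding remarks

For conditionally positive definite kernels, knowledge of degeneracy lowers the minimax width of a CS to $n^{-3/2}$ and removes the iterated logarithm. A known bound on the first projection retains part of this gain until time $n_*$.

The results have some limits. The proofs use positivity, and we do not determine the optimal rates for indefinite kernels or for higher degrees. Finite-sample coverage requires known bounds on $\sigma$ and $\tau$, and (5) requires a bound on $\Lambda_q$. The constant in Theorem 3 is not optimized, and its dependence on $\alpha$ is shown to be sharp only for $\sigma_0=0$. No numerical study is reported.

## Appendix A: Proofs

### A.1 Auxiliary results

We use three standard facts.

**(F1)** Let $M_n$ be a martingale with square-integrable differences $d_j$ and $M_0=0$, and let $\nu_n>0$ be nondecreasing. Then
$$\mathbb P\Big(\sup_n|M_n|/\nu_n>y\Big)\le y^{-2}\sum_j\mathbb Ed_j^2/\nu_j^2 .$$
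If the sum is finite and $\nu_n\to\infty$, then $M_n/\nu_n\to0$ almost surely [4].

**(F2)** Sample means and U-statistics of integrable kernels are reverse martingales [21], so Doob's maximal inequalities apply to them.

**(F3)** For positive semidefinite Hilbert–Schmidt operators $A,A'$ with decreasingly ordered eigenvalues, $\sum_\ell\{\lambda_\ell(A)-\lambda_\ell(A')\}^2\le\|A-A'\|_{\rm HS}^2$ (Hoffman–Wielandt).

Write $\xi_i=\xi(X_i)$ and $\mathcal F_i=\sigma(X_1,\dots,X_i)$, and put
$$\delta_a=\frac{\xi_{2a-1}-\xi_{2a}}{\sqrt2},\qquad\eta_a=\frac{h_1(X_{2a-1})-h_1(X_{2a})}{\sqrt2}.$$
The pairs $(\delta_a,\eta_a)$ are i.i.d., with
$$\mathbb E\,\delta_a\otimes\delta_a=\Sigma,\qquad\|\delta_a\|^2=\Delta(X_{2a-1},X_{2a}),\qquad\mathbb E\eta_a^2=\sigma^2 .$$
Let $S_k=\sum_{a\le k}\delta_a\otimes\delta_a$. For $\rho>0$, put $R_k=(I+S_k/\rho)^{-1}$. For $\rho=0$, let $R_k$ be the orthogonal projection onto $\{\delta_1,\dots,\delta_k\}^\perp$. In both cases $0\preceq R_k\preceq R_0=I$.

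**Lemma 1.** *Let $\eta=(\eta_1,\dots,\eta_k)^\top$. There are $\mathcal F_{2k}$-measurable $b\ge0$ and $u\in\mathcal H$, both zero if $\eta=0$, such that*
$$h_{k,\rho}(x,y)=\theta-b+f(x)+f(y)+\langle R_k\xi(x),\xi(y)\rangle,\qquad f=h_1-\langle u,\xi\rangle .$$
*If $\rho>0$, then $\|u\|^2\le b\le\|\eta\|^2/\rho$ and $\langle u,S_ku\rangle\le\|\eta\|^2$.*

*Proof.* Define $B:\mathbb R^k\to\mathcal H$ by $Bz=\sum_az_a\delta_a$. By (1), $g(x)=\eta+B^*\xi(x)$ and $G=B^*B$. Also $S_k=BB^*$. With $Q=(G+\rho I)^+$, the singular value decomposition of $B$ gives $R_k=I-BQB^*$. Expanding $g(x)^\top Qg(y)$ proves the identity with $b=\eta^\top Q\eta$ and $u=BQ\eta$. For $\rho>0$, the inequalities follow from $QGQ\preceq Q\preceq I/\rho$ and $\langle u,S_ku\rangle=\|GQ\eta\|^2$. ∎

The second-order term is measured by
$$\beta_k(\rho)=\mathbb E\operatorname{tr}(R_k\Sigma R_k\Sigma)=\mathbb E\|R_k^{1/2}\Sigma R_k^{1/2}\|_{\rm HS}^2 .$$
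The key point is that these numbers are summable.

**Lemma 2.** *For every fixed $\rho\ge0$, $\ \sum_{k\ge0}\beta_k(\rho)\le2\tau^2+2\rho\Lambda_1$.*

*Proof.* The Sherman–Morrison formula for $\rho>0$, or a Gram–Schmidt step for $\rho=0$, gives
$$R_k-R_{k+1}=\frac{R_k\delta_{k+1}\otimes R_k\delta_{k+1}}{\rho+\langle\delta_{k+1},R_k\delta_{k+1}\rangle},$$
with $0/0=0$. Hence, for every $v\in\mathcal H$,
$$\langle\delta_{k+1},R_kv\rangle^2\le(\rho+\|\delta_{k+1}\|^2)\,\langle v,(R_k-R_{k+1})v\rangle. \tag{6}$$
Let $\delta$ be a copy of $\delta_1$ independent of the data. Then $\beta_k(\rho)=\mathbb E\langle\delta_{k+1},R_k\delta\rangle^2$. Given $R_k$, the vectors $\delta_{k+1}$ and $\delta$ are exchangeable, and the integrand is symmetric in them. Therefore
$$\beta_k(\rho)\le2\,\mathbb E\big[\langle\delta_{k+1},R_k\delta\rangle^2\mathbf 1\{\|\delta_{k+1}\|\le\|\delta\|\}\big]\le2\,\mathbb E\big[(\rho+\|\delta\|^2)\langle\delta,(R_k-R_{k+1})\delta\rangle\big].$$
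The sum over $k$ telescopes to at most $2\,\mathbb E[(\rho+\|\delta\|^2)\|\delta\|^2]$. ∎

Write $b_i,u_i,f_i,R^{(i)},\beta^{(i)}$ for the objects above with $(k,\rho)=(k_i,\rho_i)$. The random ones are $\mathcal F_{i-1}$-measurable. With $A_n=(n^3-n)/6$, Lemma 1 gives
$$A_n(\widehat\theta_n-\theta)=-\sum_{i<n}i(n-i)b_i+\sum_{j\le n}\sum_{i<j}if_i(X_i)+\sum_{j\le n}\sum_{i<j}if_i(X_j)+M_n, \tag{7}$$
where
$$M_n=\sum_{j\le n}d_j,\qquad d_j=\sum_{i<j}i\,\langle R^{(i)}\xi_i,\xi_j\rangle .$$
The $d_j$ are martingale differences. For $i<i'<j$, conditioning on $\mathcal F_{i'-1}$ and $X_j$ shows that the terms $i$ and $i'$ of $d_j$ are orthogonal. Consequently,
$$\mathbb Ed_j^2=\sum_{i<j}i^2\beta^{(i)}. \tag{8}$$

### A.2 Proof of Theorem 1

Since $\sigma=0$, all terms of (7) except $M_n$ vanish almost surely. This proves unbiasedness. Each $k\ge0$ equals $k_i$ for exactly two indices $i$. Using (8), the bound $\sum_{j>i}j^{-3}\le1/(2i^2)$ and Lemma 2, we get
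$$\sum_j\frac{\mathbb Ed_j^2}{j^3}\le\frac12\sum_i\beta^{(i)}=\sum_{k\ge0}\beta_k(0)\le2\tau^2 .$$
Both remaining claims follow from (F1) with $\nu_n=n^{3/2}$. ∎

### A.3 Proof of Theorem 2

Write $\beta_k=\beta_k(0)$. For orthonormal eigenvectors $e_\ell$ of $\Sigma$ with $\lambda_\ell>0$, put
$$p_{k,\ell}=\mathbb E\langle e_\ell,R_ke_\ell\rangle,\qquad c_{k,\ell}=\mathbb E\langle R_ke_\ell,\Sigma R_ke_\ell\rangle,\qquad t_\ell=\lambda_\ell/\kappa\le1 .$$
Then $\beta_k=\sum_\ell\lambda_\ell c_{k,\ell}$. The inequality $\Sigma\succeq\lambda_\ell\,e_\ell\otimes e_\ell$, Jensen's inequality and (6) give
$$\lambda_\ell\,p_{k,\ell}^2\le c_{k,\ell}\le\kappa(p_{k,\ell}-p_{k+1,\ell}). \tag{9}$$
Thus $p_{k+1,\ell}\le p_{k,\ell}/(1+t_\ell p_{k,\ell})$, and by induction
$$p_{k,\ell}\le(1+kt_\ell)^{-1}. \tag{10}$$

*Proof of (5).* Let $q<1$. For $x\in[k,k+1]$ we have $1+kt_\ell\ge\max(1,xt_\ell)$. Summation by parts and (10) therefore give
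$$\sum_{k\ge0}(k+1)^{1-q}(p_{k,\ell}-p_{k+1,\ell})\le\int_0^\infty\frac{(1-q)x^{-q}}{\max(1,xt_\ell)}\,dx=\frac{t_\ell^{q-1}}q .$$
The resulting bound also holds for $q=1$, by telescoping. By (9),
$$\sum_k(k+1)^{1-q}\beta_k\le\kappa^{2-q}\Lambda_q/q .$$
Since $i\le2(k_i+1)$, it follows from (8) that
$$\sum_j\frac{\mathbb Ed_j^2}{j^{2+q}}\le\frac1{1+q}\sum_ii^{1-q}\beta_{k_i}\le\frac{(2\kappa)^{2-q}\Lambda_q}{q(1+q)} .$$
Now (F1) with $\nu_n=n^{1+q/2}$ proves (5) and the almost sure statement.

*Proof of (4).* Fix $k\ge1$. Split $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ carries the eigenvalues larger than $\kappa/k$, and let $r$ be their number. The $R_j$ are decreasing projections, so for $j\le k$,
$$\mathbb E\|R_k\Sigma'R_k\|_{\rm HS}^2\le\mathbb E\|R_j\Sigma'R_j\|_{\rm HS}^2\le\sum_{\ell\le r}\lambda_\ell c_{j,\ell}.$$
Average over $\lceil k/2\rceil\le j\le k$. By (9) and (10), the left side is at most $4r\kappa^2/k^2$. Adding the contribution of $\Sigma''$ gives
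$$\beta_k\le8\sum_\ell\min(\lambda_\ell,\kappa/k)^2 .$$
We have $k_i\ge i/4$ for $i\ge3$, and $\beta_0=\sum_\ell\lambda_\ell^2$ with every $\lambda_\ell\le\kappa$. Hence, for all $i\le n$,
$$\beta_{k_i}\le128\,(n/i)^2\sum_\ell\min(\lambda_\ell,\kappa/n)^2 .$$
Substituting this into $\operatorname{Var}(\widehat\theta_n)=A_n^{-2}\sum_{i<n}i^2(n-i)\beta_{k_i}$ proves (4). ∎

### A.4 Proof of Theorem 3

By scaling, assume $\tau_0=1$. It suffices to prove that
$$\mathbb P\{\forall n\ge2:\ |\widetilde\theta_n-\theta|\le Cw(n)\}\ge3/4. \tag{11}$$
Indeed, the substreams are independent. By Hoeffding's inequality, the probability that at least half of them violate the event in (11) is at most $e^{-K/8}\le\alpha$.

If $\sigma_0=0$, then $\rho_i=1$, and (11) follows from Lemma 2 exactly as in A.2. Assume from now on that $\sigma_0>0$. Steps 1–3 treat $2\le n\le n_*$, so in them we may assume $\sigma_0\le1$. Put
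$$i_0=\sigma_0^{-4/5}\ge1,\qquad\rho_i=\max\{1,(i/i_0)^{5/3}\},\qquad\nu_n=n^{3/2}\rho_n^{1/2}.$$
Then $\nu_n/A_n\le8w(n)$. For $k\ge1$, write $\widehat\Sigma_k=S_k/k$, so that $\mathbb E\|\widehat\Sigma_k-\Sigma\|_{\rm HS}^2\le1/k$.

*Step 1: the second-order term.* We claim that
$$\sum_i\beta^{(i)}/\rho_i\le C. \tag{12}$$
By Lemma 2 with $\rho=1$, the indices $i\le\max(i_0,2)$ contribute at most $8$.

For larger $i$, write $k=k_i\ge i/4$, $R=R^{(i)}$ and $\gamma_i=\rho_i/i=\sigma_0^{4/3}i^{2/3}$. Each eigenvalue $\widehat\lambda$ of $\widehat\Sigma_k$ corresponds to the eigenvalue
$$\widehat\lambda/(1+k\widehat\lambda/\rho_i)\le\min(\widehat\lambda,4\gamma_i)$$
of $R^{1/2}\widehat\Sigma_kR^{1/2}$. By (F3) and the triangle inequality,
$$\|R^{1/2}\Sigma R^{1/2}\|_{\rm HS}\le\Big\{\sum_\ell\min(\lambda_\ell,4\gamma_i)^2\Big\}^{1/2}+2\|\widehat\Sigma_k-\Sigma\|_{\rm HS}.$$
Therefore
$$\beta^{(i)}\le32\sum_\ell\min(\lambda_\ell,\gamma_i)^2+32/i .$$
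Comparison with integrals gives $\sum_{i>i_0}1/(i\rho_i)\le2$ and, for every $\lambda>0$,
$$\sum_i\frac{\min(\lambda,\gamma_i)^2}{i\gamma_i}=\sum_{\gamma_i\le\lambda}\frac{\gamma_i}i+\lambda^2\sum_{\gamma_i>\lambda}\frac1{i\gamma_i}\le\frac32\lambda+\frac52\lambda .$$
Since $\Lambda_1\le1$, this proves (12). As $\rho_i$ is nondecreasing, (8) now yields
$$\sum_j\mathbb Ed_j^2/\nu_j^2\le\frac12\sum_i\beta^{(i)}/\rho_i\le C. \tag{13}$$

*Step 2: the bias.* Define
$$E_i=\Big\{\sum_{a\le k_i}\eta_a^2\le16k_i\sigma_0^2\Big\}\in\mathcal F_{i-1},\qquad E=\bigcap_iE_i .$$
By (F2), $\mathbb P(E)\ge15/16$. On $E$, Lemma 1 and the inequality $\rho_i^{3/2}\ge i^{5/2}\sigma_0^2$ give
$$b_i\le8i\sigma_0^2/\rho_i\le8\rho_i^{1/2}i^{-3/2}.$$
Hence $\sum_{i<n}i(n-i)b_i\le16\nu_n$ on $E$.

*Step 3: the linear terms.* Put $\bar f_i=f_i\mathbf 1_{E_i}$ and $v_i=\mathbb E\int\bar f_i^{\,2}\,dP$. Each $\bar f_i$ is $\mathcal F_{i-1}$-measurable, has $P$-mean zero, and equals $f_i$ on $E$. If $k=k_i\ge1$, then on $E_i$ Lemma 1 gives
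$$\langle u_i,\Sigma u_i\rangle\le\langle u_i,\widehat\Sigma_ku_i\rangle+\|\widehat\Sigma_k-\Sigma\|_{\rm HS}\|u_i\|^2\le16\sigma_0^2\big(1+k\|\widehat\Sigma_k-\Sigma\|_{\rm HS}/\rho_i\big).$$
If $k_i=0$, then $u_i=0$. In both cases $v_i\le C\sigma_0^2(1+\sqrt i/\rho_i)$, and so
$$V:=\sum_{i\le n_*}\frac{iv_i}{\rho_i}\le C\sigma_0^2\sum_{i\le n_*}\frac i{\rho_i}+C\sigma_0^2\sum_{i\ge1}\frac{i^{3/2}}{\rho_i^2}\le C. \tag{14}$$
Here we used
$$\sigma_0^2\sum_{i\le n_*}\frac i{\rho_i}\le\sigma_0^{2/3}\sum_{i\le n_*}i^{-2/3}\le3,\qquad\sum_{i\ge1}\frac{i^{3/2}}{\rho_i^2}\le4i_0^{5/2}=\frac4{\sigma_0^2}.$$

Apply (F1) to the martingale $\sum_{i\le j}i\bar f_i(X_i)$, with normalization $(j\rho_j)^{1/2}$. Outside an event of probability $V/y^2$, its absolute value is at most $y(j\rho_j)^{1/2}$ for all $j\le n_*$. On $E$, the second term of (7) is then at most $y\nu_n$ in absolute value.

On $E$, the third term of (7) coincides with the martingale whose differences are $d_j'=\sum_{i<j}i\bar f_i(X_j)$. By the Minkowski and Cauchy–Schwarz inequalities,
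$$\mathbb E(d_j')^2\le\Big(\sum_{i<j}i\sqrt{v_i}\Big)^2\le2\sqrt j\sum_{i<j}i^{5/2}v_i .$$
Since $\sum_{j>i}j^{-5/2}\le\frac23i^{-3/2}$, we obtain $\sum_{j\le n_*}\mathbb E(d'_j)^2/\nu_j^2\le4V/3$.

Combine these bounds with (13), (14) and (F1), and choose a large universal $y$. With probability at least $7/8$, the right side of (7) is at most $(16+3y)\nu_n$ in absolute value for all $2\le n\le n_*$.

*Step 4: times after $n_*$.* Let $m=\max(2,\lfloor n_*\rfloor+1)$, and write
$$U_n-\theta=\frac2n\sum_{i\le n}h_1(X_i)+W_n .$$
The canonical part satisfies $\mathbb EW_n^2\le4/n^2$. Applying (F2) on each block $[2^jm,2^{j+1}m)$ gives
$$\mathbb P\big(\exists n\ge m:\ |W_n|>y\sigma_0/\sqrt n\big)\le\sum_{j\ge0}\frac{8}{y^2\sigma_0^22^jm}\le\frac{16}{y^2}.$$

For the linear part we use the usual truncation argument. Put
$$Y_i=h_1(X_i)/\sigma_0,\qquad N_j=2^{j+1}m,\qquad L_j=\log(j+3),\qquad s_j=(N_j/L_j)^{1/2}.$$
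For $y\ge3$, the maximal form of Bernstein's inequality shows that the centered partial sums of $Y_i\mathbf 1\{|Y_i|\le s_j\}$ exceed $y(N_jL_j)^{1/2}$ in absolute value by time $N_j$ with probability at most
$$2\exp\{-y^2L_j/(2+4y/3)\}\le2(j+3)^{-y/2}.$$
For the centered partial sums of $Y_i\mathbf 1\{|Y_i|>s_j\}$, Markov's inequality bounds the corresponding probability by
$$(2/y)\,s_j\,\mathbb E|Y_1|\mathbf 1\{|Y_1|>s_j\}.$$
Since $s_{j+1}/s_j\ge5/4$ and $\mathbb EY_1^2\le1$, the latter bounds sum over $j$ to at most $10/y$.

For $n\in[2^jm,2^{j+1}m)$ we have $N_j\le2n$ and $L_j\le C\log\log(e^e+n/n_*)$. A large universal $y$ therefore gives $|U_n-\theta|\le Cw(n)$ for all $n\ge m$, with probability at least $7/8$. Together with Step 3, this proves (11). ∎

### A.5 Proof of Theorem 4

By scaling, take $\tau_0=1$ in (a) and (b). We use the following form of Le Cam's argument. Let $P_0\in\mathcal P$ have parameter $\theta_0$, and let $\mathbb Q$ be a mixture of laws $P^{\otimes n}$ with $P\in\mathcal P$, all having parameter $\theta'$. If $1+\chi^2(\mathbb Q,P_0^{\otimes n})\le5/4$, the total variation distance is at most $1/4$. Under $P_0$, any valid interval then contains both $\theta_0$ and $\theta'$ with probability at least $3/4-2\alpha\ge1/4$. Hence
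$$\mathcal L_n(\mathcal P)\ge|\theta'-\theta_0|/4. \tag{15}$$

*Part (c).* For a finite set $A$ of positive integers, let $P_A$ put mass $n/(n+|A|)$ on $-n$ and mass $1/(n+|A|)$ on each point of $A$. The integral operator of $h^\circ$ on $L^2(P_A)$ is the identity divided by $n+|A|$. Thus $P_A$ is degenerate, $\theta=1/(n+|A|)$, and $\Lambda_q=|A|\theta^q\le|A|n^{-q}$.

Take $s=\lfloor(\bar\Lambda n^q/10)^{1/2}\rfloor\ge1$. Let $A$ consist of $s$ groups of $10s$ points, and put $N=n+10s^2\le2n$ and $P_0=P_A$. To form $\mathbb Q$, delete one uniformly chosen point from each group, independently. All these laws belong to the class, and
$$\theta'-\theta_0=\frac{s}{N(N-s)}\ge\frac s{4n^2}.$$
Two independent deletions have $J\sim\mathrm{Bin}(s,1/(10s))$ points in common. Since $n\le N-s$ and $s\le N/20$,
$$1+\chi^2=\mathbb E\left\{\frac{N(N-2s+J)}{(N-s)^2}\right\}^n\le\mathbb Ee^{20J/19}\le\exp\Big(\frac{e^{20/19}-1}{10}\Big)<\frac54 .$$
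Now (15) proves (c).

*Part (a).* In each of three ranges of $\sigma_0$, it suffices to obtain the largest of the three terms.

If $\sigma_0\le n^{-5/4}$, part (c) with $q=\bar\Lambda=1$ gives $\mathcal L_n\ge cn^{-3/2}$.

If $n^{-5/4}\le\sigma_0\le n^{-1/2}$, put
$$r=\lceil(n\sigma_0^2)^{-2/3}\rceil\le n,\qquad\varepsilon^2=\sqrt r/(2n)\le1 .$$
Let $P_0$ be uniform on $\{1,\dots,2r\}$. For independent uniform signs $z_1,\dots,z_r$, give the points $2a-1$ and $2a$ the masses $(1\pm\varepsilon z_a)/(2r)$. Each resulting law satisfies
$$\sigma^2\le\frac{\varepsilon^2}{4r^2}=\frac1{8nr^{3/2}}\le\sigma_0^2,\qquad\theta'-\theta_0=\frac{\varepsilon^2}{2r}=\frac1{4n\sqrt r}\ge c\Big(\frac{\sigma_0}n\Big)^{2/3}.$$
With $z'$ an independent copy of $z$,
$$1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon^2}r\sum_az_az_a'\Big)^n\le\cosh^r(n\varepsilon^2/r)\le e^{1/8}<\frac54 ,$$
so (15) applies.

If $n^{-1/2}\le\sigma_0\le1$, let $P_{(t)}$ put masses $1/2\pm t$ on the points $1$ and $2$. Then $\theta=1/2+2t^2$ and $\sigma\le t$. Take $t_0=\sigma_0/4$ and $P_0=P_{(t_0)}$. For $0\le\varepsilon\le t_0/2$,
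$$1+\chi^2\big(P_{(t_0-\varepsilon)}^{\otimes n},P_0^{\otimes n}\big)\le\exp(16n\varepsilon^2/3). \tag{16}$$
For $\varepsilon=1/(8\sqrt n)$ this is below $5/4$, while $|\theta'-\theta_0|\ge3\sigma_0/(32\sqrt n)$. Again (15) applies.

*Part (b).* We may assume $\sigma_0>0$. Keep the two-point family and $t_0=\sigma_0/4$. For large $j$, put
$$n_j=16^j,\qquad\varepsilon_j=\tfrac18\sqrt{\log j/n_j},$$
and let $\theta_j$ be the parameter of $P_{(t_0-\varepsilon_j)}$. Since $\varepsilon_{j+1}\le\varepsilon_j/2$ and $\varepsilon_j\le t_0/2$, we have $|\theta_i-\theta_j|\ge t_0\varepsilon_i$ for large $i<j$.

If the claim failed, then $2r_{n_i}<t_0\varepsilon_i$ for all $i$ beyond some large $i_1$. The events
$$F_j=\{\theta_j\in\mathcal C_{n_i}\text{ for all }i_1\le i\le j\}\in\mathcal F_{n_j},\qquad j\ge i_1,$$
would then be disjoint. Each $F_j$ has probability at least $1-\alpha$ under $P_{(t_0-\varepsilon_j)}$. By Cauchy–Schwarz and (16), its probability under $P_0$ is at least $(1-\alpha)^2j^{-1/12}$. These lower bounds are not summable, which is a contradiction.

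*Part (d).* Put $p=\log(1/\alpha)/(2n)\le1/2$ and $z^2=\tau_0/\sqrt p$. Let $P_1$ put mass $1-p$ on $x_0=-pz$ and mass $p$ on $(1-p)z$. It has mean zero, so $\sigma=0$ and $\theta=0$. Moreover, $\tau^2=p(1-p)z^4/2\le\tau_0^2$.

The point mass at $x_0$ also belongs to the class, with $\theta=p^2z^2=\tau_0p^{3/2}$. Under $P_1$, the sample $(x_0,\dots,x_0)$ has probability $(1-p)^n>e^{-2pn}=\alpha$. A valid interval computed from this sample must therefore contain both $0$ and $\tau_0p^{3/2}$. Its expected length under the point mass is at least $\tau_0p^{3/2}$. ∎
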